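# The worst case of general scenario decisions: two-sided bounds, and an exact high-confidence law for one support scenario

Claude

*Autonomous unpublished manuscript*

***Abstract*—The general scenario theory of Campi, Garatti and Ramponi certifies the violation of any decision from the length $k$ of a support sub-sample of the $N$ observed scenarios. The certificate fails with probability at most a union bound $\beta$. We ask for the true worst-case failure probability. We show that it is always at least $1-e^{-\beta}$, and that this value is asymptotically exact for certificates at a single length $k\ge1$ with $k\ln N=o(\sqrt N)$. Our main result is an exact finite-sample formula for $k=1$. If the violation level satisfies $\varepsilon\le 0.1$ and $N(1-\varepsilon)^{N-1}\le10^{-3}$, the worst case equals the probability that $N$ uniform points on a circle of unit length leave a gap longer than $\varepsilon$. In the same range, this law also governs decisions specified by one scenario and one monotone parameter. Extending the formula to all $\varepsilon$ would prove the Caccetta–Häggkvist conjecture on directed cycles: we show that this conjecture is equivalent to the worst case for $k=1$ being less than one whenever $\varepsilon>1/N$.**

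Keywords: Scenario approach, sample compression, largest spacing, local lemma, Caccetta–Häggkvist conjecture.

## I. Introduction and goal of the paper

The scenario approach attaches a probabilistic certificate to a decision computed from data. For convex programs the certificate is exact, because some problems attain it. Campi, Garatti and Ramponi [8] extended the approach to arbitrary decision procedures. This paper looks for the exact statement at that level of generality.

We recall their setup. The scenarios $\delta^{(1)},\dots,\delta^{(N)}$ are independent draws from a probability space $(\Delta,\mathsf P)$. A *procedure* is a family of maps $\mathcal A_m:\Delta^m\to\Theta$, $m\ge0$, and the scenario decision is $\theta_N^*=\mathcal A_N(\delta^{(1)},\dots,\delta^{(N)})$. As usual in this theory, the sets and maps derived from a problem are assumed to be jointly measurable. The only structural requirement is the following.

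*Assumption 1:* Each $\delta\in\Delta$ has a set $\Theta_\delta\subseteq\Theta$ of admissible decisions, and the output of every $\mathcal A_m$ is admissible for each of its arguments. □

The violation of a decision is $\mathsf V(\theta)=\mathsf P\{\delta:\theta\notin\Theta_\delta\}$. A *support sub-sample* is a sub-sequence of the scenarios on which the procedure returns $\theta_N^*$. A map $\mathcal B_N$ selects one, and $s_N^*$ is its length. By [8, Theorem 1], every function $\varepsilon:\{0,\dots,N\}\to[0,1]$ with $\varepsilon(N)=1$ satisfies

$$\mathsf P^N\{\mathsf V(\theta_N^*)>\varepsilon(s_N^*)\}\le\beta:=\sum_{k=0}^{N-1}\binom Nk(1-\varepsilon(k))^{N-k}.\tag{1}$$

*Example 1 (Largest gap):* Let $\mathsf P$ be uniform on a circle of unit length. A decision is an open arc, and it is admissible for $\delta$ if it does not contain $\delta$. The procedure returns the longest arc containing no scenario, so $\mathsf V(\theta_N^*)$ is the largest spacing. By Stevens' formula [18], the probability that all spacings of $n\ge2$ points are at most $a>0$ is

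$$S_n(a)=\sum_{j=0}^n(-1)^j\binom nj(1-ja)_+^{\,n-1}.\tag{2}$$

Hence $\mathsf P^N\{\mathsf V(\theta_N^*)>\varepsilon\}=1-S_N(\varepsilon)$. □

A version of this example, with tangent lines in place of arcs, is used in the appendix of [8] to show that the bound of the convex theory fails for general procedures.

### A. Goal of the paper

We ask whether the circle is merely a counterexample, or whether it is the worst case.

*Definition 1:* Let $\Psi_N[\varepsilon]$ be the supremum of the left-hand side of (1) over all problems and procedures satisfying Assumption 1, all $\mathcal B_N$ and all $\mathsf P$. For $k<N$ and a number $\varepsilon\in(0,1)$, let

$$\Psi_{N,k}(\varepsilon)=\sup\ \mathsf P^N\{s_N^*=k,\ \mathsf V(\theta_N^*)>\varepsilon\}.$$

This is $\Psi_N[\cdot]$ for the function equal to $\varepsilon$ at $k$ and to $1$ elsewhere. □

Our goal is to evaluate these quantities.

### B. Discussion on existing results

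For convex programs, the worst case is a Beta law [6]. Certificates sharper than (1) are available for non-degenerate programs [7], for consistent rules [12] and for stable compression schemes [3]. Recently, Calafiore [5] determined the exact worst case for rules of LP type, and related a variant of that problem to a Turán density. All these results require a link between the decision on a sample and the decisions on its sub-samples. Assumption 1 provides no such link.

Without it, (1) is the compression bound of Littlestone and Warmuth [15]. Its order of magnitude cannot be improved; see [11] and the discussion in [14]. Those results concern the rate in $k$ and $N$. We know of no earlier determination of the worst-case law, either exactly or in the limit.

### C. The approach of this paper

For $k=1$, each scenario proposes a decision that rejects a set of probability at least $\varepsilon$. The certificate can fail when one of these sets contains no other scenario. On the circle, sets that are simultaneously empty are disjoint, which makes the union of the failure events large.

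In a general problem the sets overlap, and the terms of the inclusion–exclusion formula can be exponentially large even when the union bound is tiny. We use a different exact expansion. Each time a set is conditioned to be empty, we refill it with auxiliary Poisson points. This keeps the terms small, at the price of correction terms. A suitable order of expansion makes the first correction, which has the favorable sign, pay for the later ones. The idea is inspired by the lopsided local lemma [10] and by Shearer's extremal form of the local lemma [17], [16]. Those results do not cover the dependence among all events that a fixed sample size creates. An identity of Abel type then compares the expansion with (2).

### D. Structure of the paper

Section II states the results, which are proved in Sections III–V. Section VI gives examples. The Appendix contains some numerical estimates.

## II. Worst-case results

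Given $\varepsilon(\cdot)$ as in (1), let $\mathcal K=\{k:\varepsilon(k)<1\}$. For $k\in\mathcal K$ put

$$\pi_k=(1-\varepsilon(k))^{N-k},\qquad\beta_k=\binom Nk\pi_k,\qquad e_k=\frac{\varepsilon(k)}{1-\varepsilon(k)}.$$

Also put $\beta^\circ=1-\prod_{k\in\mathcal K}(1-\pi_k)^{\binom Nk}$.

*Theorem 1:* For every $N$ and every such $\varepsilon(\cdot)$,

$$1-e^{-\beta}\le\beta^\circ\le\Psi_N[\varepsilon]\le\beta^\circ+\frac1{2N}\Big(\sum_{k\in\mathcal K}\beta_k(k+Ne_k)\Big)^2.\tag{3}$$

□

For example, when $\beta=10^{-6}$, the right-hand side of (1) cannot be lowered by more than $5\cdot10^{-13}$. A substantially better certificate must use more information than $s_N^*$.

For short support sub-samples, the two sides of (3) meet in a Gumbel law.

*Corollary 1:* Let $k=k_N\ge1$ satisfy $k\ln N=o(\sqrt N)$. For every real $x$,

$$\lim_{N\to\infty}\Psi_{N,k}\Big(\frac{\ln\binom Nk+x}{N}\Big)=1-\exp(-e^{-x}).$$

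□

Indeed, here $k+Ne_k=o(\sqrt N)$. Hence $\beta_k\to e^{-x}$, $\pi_k\to0$, and the last term of (3) vanishes in the limit.

The exact result applies to a class that contains both the case $s_N^*=1$ and Example 1.

*Definition 2:* An *anchored family* is a family of decisions $\theta(\delta,t)$, with $\delta\in\Delta$ and $t$ in a subset of $\mathbb R$, such that the set of scenarios violated by $\theta(\delta,t)$ is nondecreasing in $t$. The family is fixed before sampling. We call $\theta_N^*$ *anchored* if $\theta_N^*=\theta(\delta^{(i)},t)$ for some $i$ and $t$, both of which may depend on the whole sample. □

If $s_N^*=1$, the decision is anchored for the family $\theta(\delta,t)=\mathcal A_1(\delta)$.

*Theorem 2:* Suppose that

$$\varepsilon\le0.1\qquad\text{and}\qquad N(1-\varepsilon)^{N-1}\le10^{-3}.\tag{4}$$

Under Assumption 1, for every anchored family and every $\mathsf P$,

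$$\mathsf P^N\{\theta_N^*\text{ is anchored and }\mathsf V(\theta_N^*)>\varepsilon\}\le1-S_N(\varepsilon),\tag{5}$$

with equality in Example 1. Moreover,

$$\Psi_{N,1}(\varepsilon)=1-S_N(\varepsilon)=\sum_{j=1}^N(-1)^{j-1}\binom Nj(1-j\varepsilon)_+^{\,N-1}.\tag{6}$$

□

The first term in (6) is the bound (1). The others are numerically small, and the content of the theorem is that every one of them is correct. In the range (4), the largest spacing plays for anchored decisions the role that the Beta law plays for convex programs.

One may ask whether (4) can be dropped. Since $S_N(\varepsilon)>0$ exactly when $\varepsilon>1/N$, the next result shows what this would entail.

*Theorem 3:* For each $N\ge2$, the following are equivalent.

1. $\Psi_{N,1}(\varepsilon)<1$ for every $\varepsilon>1/N$.
2. For every $n$, every loopless digraph on $n$ vertices with minimum out-degree at least $n/N$ has a directed cycle of length at most $N$. □

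*Remark 1:* The second statement is the Caccetta–Häggkvist conjecture [4], which to our knowledge is open already for $N=3$. Theorem 2 gives a counting version of it for samples large enough to satisfy (4): among digraphs of out-degree density at least $\varepsilon$, the circle minimizes the probability that $N$ random vertices span no sink. We do not prove (6) for all $\varepsilon$. For $k\ge2$ we obtain only the bounds (3) and Corollary 1.

## III. Proof of Theorem 1

The first inequality in (3) follows from $1-\pi_k\le e^{-\pi_k}$.

### A. Lower bound

We use a random code. Let $\mathsf P$ be uniform on $\Delta=\{1,\dots,L\}$, and fix $\varepsilon'(k)\in(\varepsilon(k),1)$ for $k\in\mathcal K$. Decisions are subsets $I\subseteq\Delta$, and $I$ violates the scenarios in a set $R_I\subseteq\Delta\setminus I$. If $|I|\in\mathcal K$, put each element of $\Delta\setminus I$ in $R_I$ with probability $\varepsilon'(|I|)$, all choices being independent. Otherwise let $R_I=\Delta\setminus I$.

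For $m\ne N$, let $\mathcal A_m$ return the set of observed symbols. Let $\mathcal A_N$ return a proper subset $I$ of the observed symbols such that $R_I$ contains no scenario, if there is one. In that case $\mathcal B_N$ selects one occurrence of each symbol of $I$. Otherwise $\mathcal A_N$ returns the set of observed symbols and $\mathcal B_N$ selects the whole sample. Assumption 1 holds, and $\mathcal B_N$ selects a support sub-sample.

Let $L\to\infty$. With probability tending to one, the scenarios are distinct. By Hoeffding's inequality and a union bound over polynomially many sets, with probability tending to one we also have $\mathsf P(R_I)>\varepsilon(|I|)$ whenever $|I|\in\mathcal K$.

For a fixed sample of distinct symbols, the events that the various $R_I$ miss the sample are independent. Some realization of the code therefore has failure probability at least

$$1-\prod_{k\in\mathcal K}\big(1-(1-\varepsilon'(k))^{N-k}\big)^{\binom Nk}-o(1).$$

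Letting $\varepsilon'\downarrow\varepsilon$ gives $\Psi_N[\varepsilon]\ge\beta^\circ$.

### B. Upper bound

We use a coupling of the kind familiar from Poisson approximation [1]. Consider an index set $I\subseteq\{1,\dots,N\}$ with $|I|\in\mathcal K$. Let $R_I$ be the set violated by the decision computed from the scenarios indexed by $I$, provided that this set has probability greater than $\varepsilon(|I|)$. Otherwise let $R_I=\Delta$.

Append an independent uniform coordinate in $[0,1]$ to each scenario, and replace $R_I$ by

$$R_I\times[0,\varepsilon(|I|)/\mathsf P(R_I)].\tag{7}$$

Now $\mathsf P(R_I)=\varepsilon(|I|)$. Write $x=(x_1,\dots,x_N)$ for the sample, and let $E_I$ be the event that $x_v\notin R_I$ for all $v\notin I$. By Assumption 1, a failure implies some $E_I$. Given $x_I=(x_i)_{i\in I}$, the event $E_I$ has the constant probability $\pi_{|I|}$.

Fix $I$. Obtain $x'$ from $x$ by redrawing from $\mathsf P(\cdot\mid R_I^c)$ every $x_v$, $v\notin I$, that lies in $R_I$. Then $x'$ has the law of $x$ conditioned on $E_I$. For $|I|=k$ and $|J|=l$, we claim that

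$$\Pr\{x'\notin E_J\mid x\in E_J\}\le\eta_{IJ}:=|I\cap J|+ke_l+le_k+Ne_ke_l.\tag{8}$$

We may assume $I\cap J=\varnothing$. The event $E_J$ can be destroyed in two ways.

- Some $x_v$ with $v\in J$ is redrawn. Given $E_J$, the law of $(x_I,x_J)$ is within total variation distance $k\varepsilon(l)$ of the product law. So this has probability at most $k\varepsilon(l)+l\varepsilon(k)$.
- Some $x_v$ with $v\notin I\cup J$ is redrawn and lands in $R_J$. For each $v$ this has probability at most $\frac{\varepsilon(k)}{1-\varepsilon(l)}\cdot\frac{\varepsilon(l)}{1-\varepsilon(k)}=e_ke_l$.

This proves (8). Now order the index sets arbitrarily, and let $D_I$ be the event that no $E_J$ with $J<I$ occurs. The coupling gives $\Pr(D_I\mid E_I)\le\Pr(D_I)+\sum_{J<I}\pi_{|J|}\eta_{IJ}$, whence

$$\Pr(D_I\setminus E_I)\ge(1-\pi_{|I|})\Pr(D_I)-\pi_{|I|}\sum_{J<I}\pi_{|J|}\eta_{IJ}.$$

By induction,

$$\Pr\Big(\bigcup_IE_I\Big)\le\beta^\circ+\frac12\sum_{I,J}\pi_{|I|}\pi_{|J|}\eta_{IJ}.$$

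Finally, $\sum_{I,J}\pi_{|I|}\pi_{|J|}|I\cap J|=(\sum_k k\beta_k)^2/N$. The double sum is therefore $N^{-1}(\sum_k\beta_k(k+Ne_k))^2$. □

## IV. Proof of Theorem 2

### A. Reduction to free points

Suppose that each $x\in\Delta$ has a set $R(x)\subseteq\Delta$. In a sample $x_1,\dots,x_n$, call the index $i$ *free* if $x_v\notin R(x_i)$ for all $v\ne i$. Let $q_n$ be the probability that an independent sample of size $n$ has no free index, with $q_0=1$.

*Proposition 1:* If (4) holds and $\mathsf P(R(x))=\varepsilon$ for all $x$, then $q_N\ge S_N(\varepsilon)$. □

To deduce (5), let $R(\delta)$ be the intersection of the sets violated by those $\theta(\delta,t)$ whose violation exceeds $\varepsilon$. If there are none, let $R(\delta)=\Delta$. The sets are nested and indexed by real numbers, so the intersection can be taken along a sequence, and $\mathsf P(R(\delta))\ge\varepsilon$. Shrink $R(\delta)$ as in (7). By Assumption 1, the event in (5) implies that some index is free. Thus Proposition 1 gives (5), and with it the upper bound in (6).

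Example 1 is anchored for the arcs $\theta(\delta,t)=(\delta,\delta+t)$, so it attains (5). For the lower bound in (6), we use the familiar device of encoding a gap by the point that precedes it. Fix $\varepsilon'\in(\varepsilon,1)$. On the circle, let the procedure return the first arc $(\delta^{(i)},\delta^{(i)}+\varepsilon')$ containing no scenario, or the empty arc if there is none. With probability $1-S_N(\varepsilon')$, one scenario is a support sub-sample and the violation is $\varepsilon'$. Now let $\varepsilon'\downarrow\varepsilon$.

It remains to prove Proposition 1.

### B. Notation

Put

$$p=1-\varepsilon,\qquad\lambda=Np^{N-1},\qquad\nu=\frac{N-2}{p},\qquad u=N\varepsilon^2,\qquad\zeta=3.4\lambda.$$

The next lemma is proved in the Appendix.

*Lemma 1:* Under (4), we have $N>100$, $\nu\varepsilon\ge10$, $N\varepsilon\ge9$, and

$$\lambda e^{3.1u}\le0.046,\qquad\lambda e^{1.25u}\le0.0047.\tag{9}$$

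Moreover, for $1\le j\le N$, $\varepsilon\le b\le1$ and integer $m\ge\max\{0,N-j-2\}$,

$$\binom Nj(1-b)^me^{-\nu(j\varepsilon-b)}\le\frac{\zeta^j}{j!}.\tag{10}$$

□

For $J\subseteq\{1,\dots,N\}$, write $j=|J|$. Let $\chi_J$ be the indicator that $x_v\notin R(x_i)$ for all distinct $i,v\in J$. Define

$$B_J=\bigcup_{i\in J}R(x_i),\quad b_J=\mathsf P(B_J),\quad\sigma_J=j\varepsilon-b_J,\quad w_J=\chi_J(1-b_J)^{N-j}e^{-\nu\sigma_J},$$

with $0^0=1$. Without its last factor, $w_J$ would be the conditional probability, given $x_J$, that all indices in $J$ are free.

We measure the departure from the circle by

$$\omega=\mathbb E\big[\chi_{\{1,2\}}\mathsf P(R(x_1)\cap R(x_2))\big],$$

and count errors in units of $\kappa=\lambda^3\nu\varepsilon\,\omega$. Bonferroni's inequality gives

$$0\le\mathbb E[\chi_J\sigma_J]\le\binom j2\omega.\tag{11}$$

### C. An exact expansion

Let $h(z;z_1,\dots,z_r)$ be the probability that a Poisson process of intensity $\nu\mathsf P$ on $R(z)$ meets each of $R(z_1),\dots,R(z_r)$. It equals $1$ for $r=0$. The *gain* of an ordered list $Z=(z_1,\dots,z_r)$ is

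$$\gamma(Z)=\sum_{i=2}^rh(z_i;z_1,\dots,z_{i-1}).$$

It has three properties.

- (G1) An initial segment of $Z$ has gain at most $\gamma(Z)$.
- (G2) If a random sublist $Z'$ retains each pair of entries with probability at least $\rho$, then $\mathbb E\gamma(Z')\ge\rho\gamma(Z)$.
- (G3) $\gamma(Z)\le\nu\sum_{i<i'}\mathsf P(R(z_i)\cap R(z_{i'}))$.

Property (G1) is immediate. For (G2), if $z_1$ and $z_i$ are both retained, then $z_i$ still contributes and has no new sets to meet. For (G3), the $i$-th term is at most the expected number of Poisson points in $R(z_i)\cap R(z_1)$.

A *ranking* is an $N$-tuple of measurable functions $r_i:\Delta\to\mathbb R$ with finite, pairwise disjoint ranges. It orders the indices by increasing $r_i(x_i)$. Fix a ranking. Given $x_J$ with $w_J>0$, consider the following experiment.

1. Draw the $x_v$, $v\notin J$, independently from $\mathsf P(\cdot\mid B_J^c)$.
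2. Draw an independent Poisson process of intensity $\nu\mathsf P$ on $B_J$. We call its points *auxiliary*.
3. Call $v\notin J$ *live* if it precedes every index of $J$, and $R(x_v)$ contains no auxiliary point and no $x_i$ with $i\ne v$.

Let $Z_J$ be the ordered list of live points. Put $Q_J=\Pr\{Z_J=\varnothing\}$ and $\Gamma_J=\mathbb E\gamma(Z_J)$. These are functions of $x_J$, which we set to zero when $w_J=0$. Note that $Q_\varnothing=q_N$.

*Lemma 2:* For every ranking,

$$q_N=\sum_J(-1)^{|J|}\,\mathbb E[w_J(1+\Gamma_J)].\tag{12}$$

*Proof:* Every list satisfies

$$\mathbf 1\{Z=\varnothing\}=1+\gamma(Z)-\sum_{i\ge1}h(z_i;z_1,\dots,z_{i-1}).\tag{13}$$

We apply this to $Z_J$ and compute the expected contribution of an index $v$ to the last sum. Put $J'=J\cup\{v\}$. Fix $x_v$ such that $\chi_{J'}=1$ and $v$ precedes $J$; otherwise $v$ is not live. The conditional probability that $v$ is live is

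$$\Big(\frac{1-b_{J'}}{1-b_J}\Big)^{N-j-1}e^{-\nu(\sigma_{J'}-\sigma_J)},$$

because $\sigma_{J'}-\sigma_J=\mathsf P(R(x_v)\cap B_J)$.

Given that $v$ is live, the remaining sample points are independent with law $\mathsf P(\cdot\mid B_{J'}^c)$, and the auxiliary points form a Poisson process on $B_J\setminus R(x_v)$. Adding the Poisson process on $R(x_v)$ that appears in the definition of $h$ produces exactly the experiment for $J'$. The added points meet the sets of all live predecessors of $v$ if and only if $Z_{J'}$ is empty. So the conditional mean of the term of $v$ is $Q_{J'}$.

The point $x_v$ has density $1/(1-b_J)$ on $B_J^c$. Hence (13) yields

$$w_JQ_J=w_J(1+\Gamma_J)-\sum_{v\notin J}\int\mathbf 1\{v\text{ precedes }J\}\,w_{J'}Q_{J'}\,\mathsf P(dx_v).$$

This also holds when $w_J=0$, since then $w_{J'}=0$ for almost every $x_v$.

Put $T_j=\sum_{|J|=j}\mathbb E[w_JQ_J]$. Every nonempty index set has exactly one first element, so

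$$T_j=\sum_{|J|=j}\mathbb E[w_J(1+\Gamma_J)]-T_{j+1}.$$

As $T_0=q_N$ and $T_{N+1}=0$, (12) follows. □

### D. The first gain pays for the others

Let $G\le N$ be the supremum of $\Gamma_\varnothing$ over all rankings. The next lemma shows that a gain arising after conditioning can be reproduced, up to a controlled factor, in the original experiment with a different ranking.

*Lemma 3:* For every ranking and every $x_J$,

$$\Gamma_J\le10.5\,e^{3.1u}G\quad\text{if }j=1,\qquad\Gamma_J\le144\,(5/3)^je^{6.2u}G\quad\text{if }2\le j\le\frac1{2\varepsilon}.$$

*Proof:* Assume $w_J>0$ and write $B=B_J$ and $b=b_J\in[\varepsilon,1/2]$. Call draws from $\mathsf P(\cdot\mid B^c)$ *outer* points and draws from $\mathsf P(\cdot\mid B)$ *inner* points. Put

$$n=N-j,\qquad\mu=\nu(1-b),\qquad\rho=1-\frac{2\varepsilon}{1-b},\qquad t=\mu\rho,\qquad a=\min\{n,2+\lfloor t\rfloor\}.$$

Then $\rho\ge0.6$ and $2\le a\le n$. Since $t\le N-2$, we have $0\le t-(a-2)\le j$.

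*Step 1: changing the numbers of points.* For $0\le c\le n\le l$ and $m\ge0$, draw $l$ outer and $m$ inner points. Give $c$ of the outer points distinct, uniformly random labels from $\{1,\dots,N\}\setminus J$.

A point $z$ with label $v$ has rank $r_v(z)$. Call it live if its rank is below those of $J$, and $R(z)$ contains no point of $x_J$ and no other drawn point. Let $g(c,l,m)$ be the expected gain of the list of live points. Then $\Gamma_J=\mathbb Eg(n,n,K'')$, where $K''$ is Poisson with mean $\nu b$.

We can pass from $(n,n,m)$ to $(c,l,m)$ by erasing labels at random and adding $l-n$ outer points. Each added point avoids two given sets $R(z)$ and $R(z')$ with probability at least $\rho$. By (G2),

$$g(c,l,m)\ge\frac{c(c-1)}{n(n-1)}\,\rho^{\,l-n}g(n,n,m).\tag{14}$$

*Step 2: an unconditioned sample.* For $K\ge a$, draw $y_1,\dots,y_K$ from $\mathsf P$, together with $n-a$ further outer points. Assign distinct random labels to the positions $1,\dots,a$, and erase the labels of those points that fall in $B$. Define live points as in Step 1, and let $H(K)$ be the expected gain. We claim that

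$$H(K)\le(1-2\varepsilon)^{-(N-K)_+}G.\tag{15}$$

Suppose first that $K\ge N$. Condition on the assigned labels, on the $n-a$ further points and on $y_{N+1},\dots,y_K$. Then $y_i$, $i\le a$, is live if and only if $i$ is free in $y_1,\dots,y_N$ and $y_i$ lies in a certain fixed set $U_i$.

Define a new ranking as follows. On $U_i$, position $i$ uses the rank function of its label. In all other cases, position $i$ receives a large constant rank, different for each $i$. The live list is an initial segment of the list of free points under this ranking. By (G1), $H(K)\le G$.

If $K<N$, add $N-K$ draws from $\mathsf P$. By (G2), $H(N)\ge(1-2\varepsilon)^{N-K}H(K)$. This proves (15).

*Step 3: a Poisson sample size.* Let $K$ be Poisson with mean $\nu$. The numbers $K'$ and $K''$ of outer and inner points among the $y_i$ are independent Poisson variables with means $\mu$ and $\nu b$. Given these numbers, with $K'\ge a$, the number $c$ of remaining labels satisfies

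$$\mathbb E[c(c-1)]=a(a-1)\frac{K'(K'-1)}{K(K-1)}.$$

Given $c$ as well, the expected gain is $g(c,K'+n-a,K'')$. By (14) and independence,

$$\mathbb E[K(K-1)H(K);K\ge a]\ \ge\ \frac{a(a-1)}{n(n-1)}\,\mathbb E[K'(K'-1)\rho^{K'-a};K'\ge a]\;\Gamma_J.\tag{16}$$

To estimate the two sides, we use

$$-\ln(1-2\varepsilon)-\frac{2\varepsilon}{p}\le\varepsilon^3\quad(\varepsilon\le0.1),\qquad y+(1-y)\ln(1-y)\le0.6y^2\quad(0\le y\le0.4).$$

In each case the left side is a power series with nonnegative coefficients that starts at the power shown on the right. So it suffices to check the right endpoint.

By (15), the left side of (16) is at most

$$G\nu^2\big(1+(1-2\varepsilon)^{2-N}e^{-2\varepsilon\nu}\big)\le2G\nu^2e^{0.1u}.$$

The expectation on the right side of (16) equals

$$\mu^2\rho^{2-a}e^{t-\mu}\Pr\{\mathrm{Poisson}(t)\ge a-2\}.$$

A Poisson variable with integer mean has that integer as a median [9]. Since $a-2\le\lfloor t\rfloor$, the last probability is at least $1/2$. Also,

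$$\rho^{2-a}e^{t-\mu}\ge\rho^{j}\rho^{-t}e^{t-\mu}\ge\rho^je^{-0.6\mu(1-\rho)^2}.$$

Finally, either $a=n$, or $a-1>t$ and $n-1\le p\nu$. In both cases,

$$\frac{n(n-1)}{a(a-1)}\le\Big(\frac p{1-b-2\varepsilon}\Big)^2.$$

Substituting these estimates in (16) gives

$$\Gamma_J\le4G\Big(\frac p{(1-b)(1-b-2\varepsilon)}\Big)^2\rho^{-j}\exp\Big(0.1u+\frac{2.4u}{p(1-b)}\Big).$$

For $j=1$ insert $b=\varepsilon\le0.1$. Otherwise insert $b\le1/2$. □

*Lemma 4:* $q_N\ge\sum_J(-1)^{|J|}\mathbb Ew_J-\kappa$.

*Proof:* Choose a ranking with $\Gamma_\varnothing\ge G/2$. In (12), only the gains with odd $j$ have a negative sign. We have $\sum_{|J|=1}w_J=\lambda$. By Lemma 3, (9) and (10), the odd terms with $j\le1/(2\varepsilon)$ total at most

$$\Big(10.5\lambda e^{3.1u}+144e^{6.2u}\sum_{j\ge3}\frac{(6\lambda)^j}{j!}\Big)G\le(0.483+0.012)G\le\Gamma_\varnothing.$$

Now let $j>1/(2\varepsilon)$, so that $j\ge6$ and $N^2=u^2/\varepsilon^4\le32\varepsilon u^2j^5$. The gain vanishes for $j>N-2$. Otherwise, (G3) gives

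$$\Gamma_J\le\frac{N^2\nu\omega}{2(1-b_J)^2},$$

because neither of two live points lies in the set of the other. By (10), these terms total at most

$$16u^2\nu\varepsilon\omega\sum_{j\ge6}\frac{j^5\zeta^j}{j!}\le176u^2\zeta^6\nu\varepsilon\omega\le\kappa.$$

The last step uses $\lambda u^2\le0.046$, which follows from (9), and $\lambda\le10^{-3}$. □

### E. Removing the overlaps

Let $M$ be the largest integer smaller than $1/\varepsilon$, so that $M\le N-2$. Write $\bar\chi_j=\mathbb E\chi_J$ for $|J|=j$, and put

$$Y=\sum_{j=0}^M(-1)^j\binom Nj\bar\chi_j(1-j\varepsilon)^{N-j}.$$

*Lemma 5:* $\sum_J(-1)^{|J|}\mathbb Ew_J\ge Y+10\kappa$.

*Proof:* For $j<N$, write $w_J=\chi_J\psi_j(\sigma_J)$, where $\psi_j(\sigma)=(1-j\varepsilon+\sigma)_+^{N-j}e^{-\nu\sigma}$. The sum $Y$ is obtained by replacing $\sigma_J$ with zero and omitting $j=N$. Nothing changes for $j=0,1$.

For $j=2$, the function $\ln\psi_2$ is concave on $[0,\varepsilon]$, and

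$$\ln\frac{\psi_2(\varepsilon)}{\psi_2(0)}=(N-2)\Big(-\ln\Big(1-\frac\varepsilon p\Big)-\frac\varepsilon p\Big)\ge\frac{\nu\varepsilon^2}2.$$

Hence $\psi_2(\sigma)-\psi_2(0)\ge\psi_2(0)\,\nu\varepsilon\sigma/2$. Also $\psi_2(0)\ge p^{2N-2}e^{-1.25u}$, because $1-2\varepsilon\ge p^2e^{-1.25\varepsilon^2}$. By (9), the pairs therefore exceed their counterpart in $Y$ by at least

$$\binom N2\psi_2(0)\frac{\nu\varepsilon\omega}2\ge0.247\lambda^2e^{-1.25u}\nu\varepsilon\omega\ge50\kappa.$$

For $3\le j<N$, put $b=j\varepsilon-\sigma$. The function $\psi_j$ is continuous and vanishes for $b\ge1$. For $\varepsilon\le b<1$,

$$\psi_j'(\sigma)=(1-b)^{N-j-1}e^{-\nu\sigma}\,[\nu(b-\varepsilon)-(j-2)].$$

When $\sigma\ge0$, the bracket has absolute value at most $(j-1)\nu\varepsilon$. Thus, by (10),

$$\binom Nj|\psi_j(\sigma_J)-\psi_j(0)|\le\frac{\zeta^j}{j!}(j-1)\nu\varepsilon\,\sigma_J.$$

For $j=N$, the right side bounds $e^{-\nu\sigma_J}$, by (10) and $\sigma_J\ge N\varepsilon-1\ge1$. By (11), the total error from $j\ge3$ is at most

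$$\nu\varepsilon\omega\sum_{j\ge3}\frac{\zeta^j}{j!}(j-1)\binom j2\le\nu\varepsilon\omega\,\zeta^3e^\zeta\le40\kappa.$$

□

### F. Comparison with the circle

The numbers $\bar\chi_j$ still depend on the problem. We eliminate them by writing $Y$, up to a small error, as a mixture of $q_0,\dots,q_M$.

*Lemma 6:* $Y\ge S_N(\varepsilon)-2\kappa$.

*Proof:* For $0\le l\le M$, define

$$\alpha_l=\binom Nl(1-l\varepsilon)^{N-l}\,S_{N-l}\Big(\frac\varepsilon{1-l\varepsilon}\Big).$$

Then $\alpha_0=S_N(\varepsilon)$. Since $S_{N-l}$ is a probability, (10) gives $0\le\alpha_l\le\zeta^l/l!$ for $l\ge1$. We claim that

$$\sum_{l=j}^M\alpha_l\binom lj(1-j\varepsilon)^{l-j}=\binom Nj(1-j\varepsilon)^{N-j},\qquad0\le j\le M.\tag{17}$$

By (2),

$$\alpha_l=(1-l\varepsilon)\sum_{m=l}^M(-1)^{m-l}\binom Nm\binom ml(1-m\varepsilon)^{N-l-1}.$$

Insert this in (17), and put $d=m-j$ and $X=1-j\varepsilon$. The terms with a given $m$ add up to

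$$\binom Nm\binom mj(1-m\varepsilon)^{N-m-1}\sum_{i=0}^d\binom di(X-i\varepsilon)X^i(d\varepsilon-X)^{d-i}.$$

For $d\ge1$, the inner sum is $X(d\varepsilon)^d-\varepsilon dX(d\varepsilon)^{d-1}=0$. For $d=0$ it is $X$. This proves (17), and therefore

$$Y=\sum_{l=0}^M\alpha_l\tilde q_l,\qquad\tilde q_l=\sum_{j=0}^l(-1)^j\binom lj\bar\chi_j(1-j\varepsilon)^{l-j}.$$

On the other hand, inclusion–exclusion for a sample of size $l$ gives

$$q_l=\sum_{J\subseteq\{1,\dots,l\}}(-1)^{j}\,\mathbb E[\chi_J(1-b_J)^{l-j}].$$

Hence, by (11),

$$|q_l-\tilde q_l|\le\omega\sum_j\binom lj(l-j)\binom j2=l(l-1)(l-2)2^{l-4}\omega.$$

Since $q_0=1$ and every $q_l$ is nonnegative,

$$Y\ge\alpha_0-\omega\sum_{l\ge3}\frac{\zeta^l2^{l-4}}{(l-3)!}=S_N(\varepsilon)-\tfrac12\zeta^3e^{2\zeta}\omega\ge S_N(\varepsilon)-2\kappa,$$

where the last step uses $\nu\varepsilon\ge10$. □

Lemmas 4–6 give $q_N\ge S_N(\varepsilon)+7\kappa\ge S_N(\varepsilon)$. This proves Proposition 1 and Theorem 2. □

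## V. Proof of Theorem 3

Suppose that a digraph $D$ contradicts statement 2. Substitute a copy of $D$ for each vertex, joining two copies completely along each arc; this is a standard operation for this conjecture [2]. In the new digraph, the minimum out-degree is strictly more than a fraction $1/N$ of the vertices. There is still no directed cycle of length at most $N$, since such a cycle would stay in one copy or project to a closed walk of $D$.

Let $\mathsf P$ be uniform on the new vertex set. The decisions are the vertices, each violating its out-neighbors, together with one decision that is always admissible. Let the procedure return the first scenario having no out-neighbor in the sample, or the always admissible decision if there is none.

Any $N$ scenarios span an acyclic digraph, which has a sink. So we can always take $s_N^*=1$, while $\mathsf V(\theta_N^*)>\varepsilon$ for some fixed $\varepsilon>1/N$. Statement 1 fails.

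Conversely, assume statement 2 and fix $\varepsilon>1/N$. By the reduction in Section IV-A, it suffices to bound $q_N$ below by a positive number depending only on $N$ and $\varepsilon$, when all sets $R(x)$ have probability $\varepsilon$.

Write $x\to y$ for $y\in R(x)$. Among $n$ independent points, each out-degree is binomial with parameters $n-1$ and $\varepsilon$. For some $n=n(N,\varepsilon)$, all out-degrees are at least $n/N$ with probability at least $1/2$. By statement 2 and a union bound, there is then an $l\in\{2,\dots,N\}$ with

$$\Pr\{x_1\to x_2\to\cdots\to x_l\to x_1\}\ge\tau:=\frac1{2Nn^N}.$$

Condition on $x_2,\dots,x_l$ and apply Jensen's inequality. With probability at least $\tau^{N-l+1}$, each of $x_1,x_{l+1},\dots,x_N$ completes this cycle. No index is then free, so $q_N\ge\tau^N$. □

## VI. Miscellanea of anchored problems

Condition (4) is assumed throughout this section.

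### A. Tangents to a circle

In the appendix of [8], a scenario is a uniformly random half-plane tangent to a disk and containing it. The decision is the feasible intersection of two tangent lines that is farthest from the center.

Let $\theta(\delta,t)$ be the intersection of the tangents at the angles $\delta$ and $\delta+t$, for $0<t<\pi$. It violates exactly the scenarios in the open arc between them, so the decision is anchored. Its violation is the largest spacing unless all scenarios lie in a half-circle, an event of probability $N2^{1-N}$. Up to this additive term, the example of [8] is the worst of all anchored problems.

### B. Covering by a centered ball

Place a station at one of $N$ observed users in a metric space, and choose a radius that covers all of them. Center and radius may be selected by any rule. With $t$ equal to minus the radius, this decision is anchored. Hence the uncovered fraction of the population exceeds $\varepsilon$ with probability at most $1-S_N(\varepsilon)$, whatever the dimension.

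### C. Nearest-neighbor balls

Around each sample point in a metric space, take the largest open ball containing no other sample point. Let $P_N$ be the largest probability of these balls. For densities in $\mathbb R^d$, Györfi, Henze and Walk [13] prove a distribution-free tail bound for $P_N$ and, under mild conditions, a Gumbel limit.

The balls around a point are nested, so the reduction of Section IV-A applies. Proposition 1 gives $\Pr\{P_N>\varepsilon\}\le1-S_N(\varepsilon)$ for every distribution.

## Appendix

We prove Lemma 1. The function $N\,0.9^{N-1}$ is log-concave and exceeds $10^{-3}$ at $N=1$ and at $N=100$. Hence (4) forces $N>100$.

Since $e^{-\varepsilon/p}\le p$,

$$e^{-\nu\varepsilon}\le p^{N-2}=\frac\lambda{Np}<e^{-10}.\tag{18}$$

Thus $\nu\varepsilon\ge10$ and $N\varepsilon\ge p\nu\varepsilon\ge9$.

Next, $(N-1)\varepsilon\le\ln N+\ln(1/\lambda)$, and $\ln N\le0.47\sqrt N$ for $N\ge100$. Multiplying by $\varepsilon$ gives

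$$u\le0.01+0.47\sqrt u+0.1\ln(1/\lambda)\le0.29+0.2u+0.1\ln(1/\lambda).$$

So $u\le0.37+\frac18\ln(1/\lambda)$, and for $0<c<8$,

$$\lambda e^{cu}\le e^{0.37c}\,10^{-3(1-c/8)}.$$

Taking $c=3.1$ and $c=1.25$ gives (9).

For (10), it suffices to take $m=N-2-r$ with $r=\min\{j,N-2\}$. Put $y=(b-\varepsilon)/p\in[0,1]$. Then $1-b\le pe^{-y}$ and $\nu(b-\varepsilon)=(N-2)y$. Using (18),

$$(1-b)^me^{-\nu(j\varepsilon-b)}\le p^{N-2-r}e^{ry}e^{-\nu\varepsilon(j-1)}\le(e/p)^jp^{(N-2)j}.$$

Multiply by $\binom Nj\le N^j/j!$ and use $e/p^2\le3.4$. □
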